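\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\CG}{\mathsf{CG}}
\newcommand{\nT}[1]{\|#1\|_T}
\newcommand{\ipT}[2]{\langle #1,#2\rangle_T}
\newcommand{\uZ}{\underline{Z}}
\newcommand{\uX}{\underline{X}}
\newcommand{\uG}{\underline{G}}
\newcommand{\gf}{\nabla\mathbf{f}}
\newcommand{\gF}{\nabla\mathbf{F}}
\newcommand{\hr}{\widehat{\rho}}

\title{A Short Convergence Proof for Compressed Decentralized\\
Momentum Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

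\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorems of
\citet{liu25} for DAMSCo and DaSHCo, the compressed decentralized versions of
AMSGrad and of the heavy-ball method. The original analysis uses thirteen lemmas
and a Lyapunov function with seven components. Ours uses two lemmas, shared by
both methods. It treats a whole trajectory as one vector in a Hilbert space,
where compressed gossip is controlled by one inner product and one triangle
inequality. The hypotheses also become weaker: every contractive compressor is
allowed, with a mixing stepsize that depends on neither the graph nor the number
of updates. We recover the original rates and explicit constants. The explicit
bound for DaSHCo acquires one initialization term, which does not affect the
rate and without which that bound is false.
\end{abstract}

\section{Introduction}

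This paper concerns $n$ agents that exchange compressed messages along the edges
of a graph in order to solve
\begin{equation}\label{eq:problem}
\min_{x\in\RR^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad
f_i(x)=\EE_{\xi_i\sim\mathcal D_i}[F_i(x,\xi_i)].
\end{equation}
Agent $i$ can sample gradients of $f_i$ only, and the distributions
$\mathcal D_i$ may differ. Convexity is not assumed.

\begin{assumption}\label{as:f}
Every $\nabla f_i$ is $L$-Lipschitz, and $f^*:=\inf f>-\infty$.
\end{assumption}

\subsection{Motivation and challenges}

\citet{liu25} introduced two methods for \eqref{eq:problem}. DAMSCo is adaptive
and is analyzed for bounded gradients. DaSHCo uses gradient tracking and needs
only bounded variance. The main results, Theorems 4.1--4.3 of that paper, give
rates with leading term $O(1/\sqrt{nT})$ after $T$ updates.

The difficulty is that the errors due to consensus, compression, tracking and
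momentum feed into one another. The original proof derives a one-step recursion
for each error. For DaSHCo it collects them in a $7\times7$ linear system and
searches for suitable weights. For DAMSCo it also follows how the
preconditioners vary over time and across agents. We show that none of these
steps is needed.

\subsection{Contributions}

We prove all three theorems by means of three simplifications.

First, we estimate trajectories instead of single steps. In the mean-square norm
over the horizon, a time delay is nonexpansive. Consequently momentum does not
increase norms, and the time difference in the gossip recursion has a sign and
can be discarded. This gives Lemma~\ref{lem:gossip}, the only estimate on
compression in the paper.

Second, we view DAMSCo as a heavy-ball method with stepsize
$\alpha/\sqrt\delta$ and a perturbed direction. One descent estimate,
Lemma~\ref{lem:descent}, then serves both methods. The adaptive scaling is
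handled by the scalar inequality $1-(1+u)^{-1/2}\le u/2$.

Third, gradient tracking needs no lemma of its own. After the current sampling
noise is subtracted from the tracker, that noise acts as an extra compression
error, and Lemma~\ref{lem:gossip} applies again.

Table~\ref{tab:compare} compares the two proofs.
Corollaries~\ref{cor:ams}--\ref{cor:hb} give the results in their original form.
Appendix~\ref{app:compare} explains two terms that are omitted from some of the
original statements and cannot be dropped.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & \citet{liu25} & this paper\\
\midrule
Lemmas & 13 (two imported) & 2 (none imported)\\
Systems of error recursions & $2\times2$ and $7\times7$ & none\\
Upper bounds on stepsizes, DAMSCo / DaSHCo & 5 / 14 & 2 / 4\\
Compression errors covered ($n\ge2$) & at most $\eta\le1/15$ & all $\eta<1$\\
\bottomrule
\end{tabular}
\caption{The two analyses. The last row is explained in Remark~\ref{rem:ams}.}
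\label{tab:compare}
\end{table}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for
the spectral norm. Column $i$ of a matrix $X\in\RR^{d\times n}$ is the vector
$x_i$ held by agent $i$. With $J=\mathbf 1\mathbf 1^\top/n$, put
$\overline x=X\mathbf 1/n$ and $X_\perp=X(I-J)$, and likewise for other letters.
The matrices $\gf^t$ and $\gF^t$ have columns $\nabla f_i(x_i^t)$ and
$\nabla F_i(x_i^t,\xi_i^t)$. The sampling noise is $N^t=\gF^t-\gf^t$, with column
average $\overline N^t$.

A symbol without its time index denotes the random sequence
$A=(A^0,\dots,A^{T-1})$. We define
\[
\ipT{A}{A'}=\frac1{nT}\sum_{t=0}^{T-1}\EE\langle A^t,A'^t\rangle,\qquad
\nT{A}^2=\ipT AA,\qquad \cS A=(0,A^0,\dots,A^{T-2}).
\]
A sequence of vectors $v$ is identified with $v\mathbf 1^\top$, so
$\nT v^2=\frac1T\sum_t\EE\|v^t\|^2$. With $w^t=\nabla f(\overline x^t)$, the
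quantity to be bounded is
\[
\mathcal E_T:=\frac1T\sum_{t=0}^{T-1}
\EE\Big[\|\nabla f(\overline x^t)\|^2+\frac1n\|X_\perp^t\|^2\Big]
=\nT w^2+\nT{X_\perp}^2 .
\]

\section{Related Work}

We know of no other proof of the theorems of \citet{liu25}. This section
describes the nearest analyses and the ideas that we borrow.

\subsection{Compressed Gossip and Gradient Tracking}

Both methods communicate by Choco-Gossip \citep{kol19}. \citet{kol20} derive
nonconvex rates for Choco-SGD from the linear convergence of that scheme, for a
symmetric mixing matrix and a mixing stepsize that shrinks with the spectral gap.
The result closest to Lemma~\ref{lem:gossip} is Theorem~1 of \citet{zhang21}.
For pure averaging with a symmetric matrix, it already shows that the mixing
stepsize need not depend on the gap and that the convergence time is linear in
the inverse gap. These results contract a two-term potential at every step.
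Lemma~\ref{lem:gossip} uses no such potential. It also allows nonsymmetric
matrices, arbitrary inputs and additive errors, all of which are needed here.

Compressed gradient tracking is analyzed through multi-term Lyapunov functions
by \citet{zhao22}, \citet{yan23} and \citet{islamov25}. The two imported lemmas
in Table~\ref{tab:compare} come from \citet{yan23}. For a different method and
symmetric mixing, \citet{alg26} obtain a better dependence on the network than we
do for DaSHCo.

Closing a loop of inequalities between norms of sequences is the small-gain
method, which \citet{nedic17} applied to uncompressed gradient tracking.
Discarding a term because its inner product has a sign is the passivity argument
of control theory \citep{desoer75}. Our noise subtraction is a variant of the
familiar change of variables that subtracts the local gradient from the tracker.

\subsection{Momentum and Adaptive Stochastic Gradient Methods}

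The auxiliary sequence in Lemma~\ref{lem:descent} is the standard one for the
heavy-ball method \citep{ghadimi15,yu19}. Analyses of decentralized versions of
AMSGrad \citep{reddi18} build the preconditioner into this sequence and must
then control its increments \citep{chen21,liu25}. We leave the preconditioner out
of the sequence. That Adam-type methods behave like nonadaptive ones for large
$\delta$ is well known; see, e.g., \citet{savarese21}.

\citet{liu26} study a relative of DAMSCo with local steps and a lagged
preconditioner, under the condition $\gamma\le(1-\rho)(1-\eta^2)/100$. Their
analysis still follows the increments of the preconditioner, and it does not
cover gradient tracking.

\section{Decentralized Stochastic Methods with Compressed Communication}

We recall the setting and the algorithms of \citet{liu25} in matrix form.

\begin{assumption}\label{as:W}
The mixing matrix $W$ is nonnegative, doubly stochastic and supported on the
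graph, and $\rho:=\|W-J\|_2<1$.
\end{assumption}

\begin{assumption}\label{as:Q}
For some $\eta\in[0,1)$, the compressor satisfies
$\EE_{\cQ}\|x-\cQ[x]\|^2\le\eta^2\|x\|^2$ for all $x\in\RR^d$.
\end{assumption}

The compressor acts on each column, with fresh randomness at each call. One round
of compressed gossip maps private values $V$ and public estimates $\uZ$ to
\[
\CG_\gamma(V,\uZ)=(Z^+,\uZ^+),\qquad
\uZ^+=\uZ+\cQ[V-\uZ],\qquad Z^+=V-\gamma\uZ^+(I-W).
\]
For $\gamma\in(0,1]$, let $\hr=\|\gamma W+(1-\gamma)I-J\|_2$, as in Appendix~A of
\citet{liu25}, and put $s=1-\hr$ and $p=1-\hr^2$. Subscripts $x$ and $g$ refer to
$\gamma=\gamma_x$ and $\gamma=\gamma_g$.

We assume $n\ge2$. (If $n=1$, then $X_\perp=0$, Lemma~\ref{lem:gossip} is not
needed, and our proofs apply with the terms it produces deleted.) Since
$\hr=\|(1-\gamma)(I-J)+\gamma(W-J)\|_2$, the triangle inequality gives
\begin{equation}\label{eq:gap}
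\gamma(1-\rho)\le s\le2\gamma,\qquad p\le2s.
\end{equation}
In both algorithms $\beta_1\in(0,1)$, $X^0=\uX^0=0$, and every variable with time
index $-1$ is zero, including $\gF^{-1}$.

\subsection{Compressed Decentralized AMSGrad}

\begin{algo}[DAMSCo]\label{alg:ams}
Given $\alpha,\delta,\gamma>0$ and $\beta_2\in(0,1)$, repeat for $t=0,\dots,T-1$:
\begin{gather*}
G^t=\gF^t,\qquad M^t=\beta_1M^{t-1}+(1-\beta_1)G^t,\\
\widehat U^t=\beta_2\widehat U^{t-1}+(1-\beta_2)G^t\circ G^t,\qquad
U^t=\max\{U^{t-1},\widehat U^t\},\\
(X^{t+1},\uX^{t+1})=\CG_\gamma\big(X^t-\alpha M^t/\sqrt{U^t+\delta},\ \uX^t\big).
\end{gather*}
The product $\circ$, the maximum, the root and the quotient are entrywise.
\end{algo}

\subsection{Compressed Decentralized Heavy-ball Method}

\begin{algo}[DaSHCo]\label{alg:hb}
Given $\alpha,\gamma_x,\gamma_g>0$, repeat for $t=0,\dots,T-1$:
\begin{gather*}
(G^t,\uG^t)=\CG_{\gamma_g}\big(G^{t-1}+\gF^t-\gF^{t-1},\ \uG^{t-1}\big),\qquad
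M^t=\beta_1M^{t-1}+(1-\beta_1)G^t,\\
(X^{t+1},\uX^{t+1})=\CG_{\gamma_x}\big(X^t-\alpha M^t,\ \uX^t\big).
\end{gather*}
\end{algo}

\section{Convergence Analysis}

For each method we state one explicit bound, followed by the results of
\citet{liu25} that it implies. The proofs are in
Appendices~\ref{app:lemmas}--\ref{app:hb}. Throughout,
\[
\Delta=f(0)-f^*,\qquad \kappa=\frac{\beta_1}{1-\beta_1},
\]
and $\EE_t$ is the expectation given everything drawn before iteration $t$.
Constants in $O(\cdot)$ may depend on $\beta_1$, on the problem data
$L,\Delta,B,B_\infty,\zeta$, and on parameters that are called constants.

\subsection{Convergence Results of Compressed Decentralized AMSGrad}

\begin{assumption}\label{as:B}
The samples $\xi_i^t$ are independent and $\EE_t[N^t]=0$. Every sampled gradient
has Euclidean norm at most $B$ and maximum norm at most $B_\infty$.
\end{assumption}

\begin{theorem}\label{thm:ams}
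Under Assumptions~\ref{as:f}--\ref{as:B}, run Algorithm~\ref{alg:ams} with
$a:=\alpha/\sqrt\delta\le1/(12L)$ and $\gamma\le(1-\eta)/8$. Let
$\epsilon_t=\min\{1,(1-\beta_2^{t+1})B_\infty^2/(2\delta)\}$. Then
$\nT{X_\perp}\le2aB/s$ and
\begin{equation}\label{eq:ams}
\nT w^2\le\frac{4\Delta}{aT}+\frac{3LaB^2}{n}
+\Big(2\kappa^2+\frac{24}{s^2}\Big)L^2a^2B^2
+\frac{6B^2}{T}\sum_{t=0}^{T-1}\epsilon_t^2 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:ams}
Let $\Gamma=\sqrt{B_\infty^2+\delta}$ and
$C=\frac{12}{p}\big(\frac{4nB^2\hr^2}{\delta p}+\frac{nB^2}{45\delta}\big)
+\frac{10nB^2}{\delta(1-\eta^2)^2}$.
Under Assumptions~\ref{as:f}--\ref{as:B}, suppose $\alpha\le\delta/(24L\Gamma)$
and $\gamma\le(1-\eta^2)/25$. Then Theorem~\ref{thm:ams} applies,
$\frac1T\sum_{t<T}\EE\|X_\perp^t\|^2\le\alpha^2C$, and
\begin{align*}
\frac{\alpha}{4\Gamma}\sum_{t=0}^{T-1}\EE\|\nabla f(\overline x^t)\|^2
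\le{}&\Delta+\frac{24L\alpha^2TB^2}{n\delta}
+\alpha^3L^2T\Big(\frac\Gamma\delta+\frac1{2\sqrt\delta}\Big)
\Big(\frac Cn+\frac{\kappa^2B^2}{\delta}\Big)\\
&+\frac{\alpha dB_\infty^4}{\delta^{3/2}}\sum_{t=0}^{T-1}(1-\beta_2^{t+1}).
\end{align*}
\end{corollary}

This is Theorem~4.1 of \citet{liu25}, with three stepsize conditions removed and
four nonnegative terms deleted from the right-hand side.

\begin{corollary}\label{cor:amsrate}
In Theorem~\ref{thm:ams}, let $n\le T$ and $\alpha=4\theta\Gamma\sqrt{n/T}$ for a
constant $\theta>0$. Suppose that either
\begin{enumerate}
\item[(i)] $\delta=\omega^2B_\infty^2\sqrt{T/n}$ for a constant $\omega>0$, and
$\beta_2\in(0,1)$ is arbitrary; or
\item[(ii)] $\delta$ is a constant and $1-\beta_2\le T^{-1}(nT)^{-1/4}$.
\end{enumerate}
Then
\[
\mathcal E_T=O\Big(\frac1{\sqrt{nT}}+\frac{n}{s^2T}\Big).
\]
The last term is $O(C/\sqrt{nT})$ in case (i) and $O(C/T)$ in case (ii).
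\end{corollary}

This gives Theorem~4.2 of \citet{liu25} for wider ranges of $\theta$ and
$\beta_2$. Case (i) has the form of their complete statement, Theorem~A.2(i).

\begin{remark}[Linear speedup and topology independence]\label{rem:ams}
Take $\gamma=(1-\eta)/8$. Then no parameter depends on $W$, and \eqref{eq:gap}
gives $\mathcal E_T=O(1/\sqrt{nT})$ once
$T=\Omega\big(n^3(1-\rho)^{-4}(1-\eta)^{-4}\big)$. This holds for every $\eta<1$.
The original theorems for both methods assume $\gamma\le p/(60\eta)$ for the model
variable. Since $p\le4\gamma$, that condition forces $\eta\le1/15$.
\end{remark}

\subsection{Convergence Results of Compressed Decentralized Heavy-ball Method}

\begin{assumption}\label{as:sigma}
The samples $\xi_i^t$ are independent and $\EE_t[N^t]=0$. Every column of $N^t$
has expected squared norm at most $\sigma^2$.
\end{assumption}

The size of the initial gradients is measured by
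$\zeta^2=\frac1n\sum_i\|\nabla f_i(0)\|^2$.

\begin{theorem}\label{thm:hb}
Under Assumptions~\ref{as:f}--\ref{as:Q} and \ref{as:sigma}, run
Algorithm~\ref{alg:hb} with $\gamma_x,\gamma_g\le(1-\eta)/8$ and
$L\alpha\le\min\{s_xs_g/24,\,1/(7\kappa)\}$. Let
$\Sigma=\frac{5\sigma}{1-\eta}\sqrt{2\gamma_g/s_g}+\frac{2\zeta}{s_g\sqrt T}$. Then
\begin{align}
\nT{X_\perp}^2&\le\frac{32\alpha^2}{s_x^2}\big(\nT w^2+\Sigma^2\big),\label{eq:hbx}\\
\frac56\nT w^2&\le\frac{4\Delta}{\alpha T}+\frac{3L\alpha\sigma^2}{n}
+\frac{6(L\alpha\kappa)^2\sigma^2}{n}+\frac{224L^2\alpha^2\Sigma^2}{s_x^2}.
\label{eq:hbw}
\end{align}
\end{theorem}

The hypotheses of Theorem~4.3 of \citet{liu25} involve a number
$b\ge4(9L+1+60L^2/p_g^2)$. We need only the following part of them:
\begin{equation}\label{eq:orig}
\gamma_x,\gamma_g\le\frac{1-\eta^2}{25},\qquad
\gamma_g\le\frac{p_g}{25\max\{\eta,L\}},\qquad
\alpha\le\frac{\gamma_gp_x}{12\sqrt b},\qquad
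(L\alpha\kappa)^2\le\frac{(1-\beta_1)\gamma_g^2}{12}.
\end{equation}
The last inequality follows from their last bound on $\alpha$ by keeping only the
first term of its denominator.

\begin{corollary}\label{cor:hb}
Under Assumptions~\ref{as:f}--\ref{as:Q} and \ref{as:sigma} and the conditions
\eqref{eq:orig},
\begin{equation}\label{eq:hbcor}
\frac{\nT w^2}{2L}+\nT{X_\perp}^2\le
\frac{8\Delta}{3\alpha LT}+\frac{2\alpha\sigma^2}{n}
+\frac{(1-\beta_1)\gamma_g^2\sigma^2}{3Ln}+\frac{3\gamma_g^2\sigma^2}{p_g}
+\frac{8\gamma_g^2\zeta^2}{p_g^2T}.
\end{equation}
In particular, if $\alpha$ and $\gamma_g$ are constant multiples of
$\sqrt n/(\sigma\sqrt T)$, then
\[
\mathcal E_T=O\Big(\frac{\sigma}{\sqrt{nT}}+\frac{n}{T(1-\hr_g^2)}\Big).
\]
\end{corollary}

This gives Theorem~4.3 of \citet{liu25}, whose bound has the further term
$n/(T(1-\eta^2)^2)$.

\begin{remark}[Linear speedup and topology independence]
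The mixing stepsizes need not decrease with $T$. Take
$\gamma_x=\gamma_g=(1-\eta)/8$ and $\alpha=\theta\sqrt n/(\sigma\sqrt T)$ for a
constant $\theta>0$. Once $T$ is large enough for Theorem~\ref{thm:hb} to apply,
it combines with \eqref{eq:gap} to give
\[
\mathcal E_T=O\Big(\frac\sigma{\sqrt{nT}}+\frac{n}{T(1-\rho)^3(1-\eta)^4}
+\frac{n\zeta^2}{\sigma^2T^2(1-\rho)^4(1-\eta)^4}\Big).
\]
The first term dominates for large $T$, for every $\eta<1$, and no parameter
depends on $W$.
\end{remark}

\section{Conclusion}

The convergence theory of DAMSCo and DaSHCo follows from one estimate for
compressed gossip and one for the perturbed heavy-ball method. The proof also
shows what the guarantee for DAMSCo rests on. In both parameter regimes the
preconditioner is asymptotically a multiple of the identity, so these rates do
not explain any practical gain from adaptivity.

\appendix

\section{Two Lemmas for Both Algorithms}\label{app:lemmas}

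In this section Assumptions~\ref{as:f}--\ref{as:Q} and \ref{as:sigma} hold. Note
that Assumption~\ref{as:B} implies Assumption~\ref{as:sigma} with $\sigma=B$. By
induction on $t$, all iterates are square integrable, so every norm below is
finite.

Both algorithms update the model by
$(X^{t+1},\uX^{t+1})=\CG_\gamma(X^t-aY^t,\uX^t)$, where
\[
a=\frac{\alpha}{\sqrt\delta},\quad Y=\frac{M}{\sqrt{1+U/\delta}}
\quad\text{(Algorithm~\ref{alg:ams})},\qquad
a=\alpha,\quad Y=M,\quad\gamma=\gamma_x\quad\text{(Algorithm~\ref{alg:hb})}.
\]
Gossip preserves column averages because $(I-W)\mathbf 1=0$. Hence, telescoping
in the case of the tracker,
\begin{equation}\label{eq:avg}
\overline x^{t+1}=\overline x^t-a\overline y^t,\qquad
\overline g^t=\overline{\gf}^t+\overline N^t .
\end{equation}
The delay satisfies $\nT{\cS A}\le\nT A$. The triangle inequality, applied to
$M=\beta_1\cS M+(1-\beta_1)G$ and to its column average, therefore gives
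\begin{equation}\label{eq:mom}
\nT M\le\nT G,\qquad \nT{\overline m}\le\nT{\overline g}\le\nT G .
\end{equation}
The columns of $N^t$ are conditionally independent and centered, and each
$\nabla f_i$ is $L$-Lipschitz, so
\begin{equation}\label{eq:noise}
\nT N\le\sigma,\qquad \nT{\overline N}\le\sigma/\sqrt n,\qquad
\nT{\overline{\gf}-w}\le L\nT{X_\perp}.
\end{equation}

The first lemma bounds the consensus error of compressed gossip driven by an
arbitrary input $D$.

\begin{lemma}\label{lem:gossip}
Let $0<\gamma\le(1-\eta)/8$, $H=\gamma(I-W)$, $\chi=\sqrt{2\gamma/s}$ and
$\nu\ge0$. If square-integrable sequences $V,Z,\uZ,D$ satisfy
\begin{equation}\label{eq:system}
V=\cS Z+D,\qquad Z=V-\uZ H,\qquad \nT{V-\uZ}\le\eta\nT{V-\cS\uZ}+\nu,
\end{equation}
then
\[
\nT{Z_\perp}\le\frac2s\nT D+\frac{2\chi\nu}{1-\eta}.
\]
\end{lemma}

\begin{proof}
Since $JH=HJ=0$, we have
$\ipT Z{ZH}=\nT{Z_\perp}^2-\ipT{Z_\perp}{Z_\perp(I-H-J)}\ge s\nT{Z_\perp}^2$.
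Put $q=\ipT Z{ZH}^{1/2}$. Since $\|W\|_2\le1$, we have
$\nT{Z-ZH/\gamma}^2\le\nT Z^2$, and the same holds with $H^\top$ in place of $H$.
Expanding these squares, we obtain altogether
\begin{equation}\label{eq:q}
\nT{Z_\perp}\le q/\sqrt s,\qquad \nT{ZH}\le\sqrt{2\gamma}\,q,\qquad
\nT{ZH^\top}\le\sqrt{2\gamma}\,q .
\end{equation}

Let $R=Z-\uZ$. The two equations in \eqref{eq:system} give
$(Z-\cS Z)+ZH=D+RH$. Take the inner product with $Z_\perp$. The first term
contributes $\nT{Z_\perp}^2-\ipT{Z_\perp}{\cS Z_\perp}\ge0$, so
\[
q^2\le\ipT{Z_\perp}{D}+\ipT{ZH^\top}{R}
\le q\big(\nT D/\sqrt s+\sqrt{2\gamma}\,\nT R\big).
\]
Thus $q$ is at most the expression in parentheses, and \eqref{eq:q} yields
\begin{equation}\label{eq:two}
\nT{Z_\perp}\le\nT D/s+\chi\nT R,\qquad \nT{ZH}\le\chi\nT D+2\gamma\nT R .
\end{equation}

It remains to bound $R$. We have $R=(V-\uZ)-ZH+RH$ and $V-\cS\uZ=\cS R+D$. By
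\eqref{eq:system}, \eqref{eq:two} and $\|H\|_2\le2\gamma$,
\[
\nT R\le(\eta+4\gamma)\nT R+(\eta+\chi)\nT D+\nu .
\]
Here $4\gamma\le(1-\eta)/2$, and $\eta<1\le\chi$ by \eqref{eq:gap}. Hence
$\nT R\le(4\chi\nT D+2\nu)/(1-\eta)$. Insert this into the first bound of
\eqref{eq:two} and use $4\chi^2/(1-\eta)\le1/s$.
\end{proof}

Take $Z^t=X^{t+1}$, $\uZ^t=\uX^{t+1}$ and $D=-aY$. Then $\cS Z=X$ and
$\cS\uZ=\uX$, and \eqref{eq:system} holds with $\nu=0$ by Assumption~\ref{as:Q}.
So for both algorithms, if $\gamma\le(1-\eta)/8$,
\begin{equation}\label{eq:cons}
\nT{X_\perp}\le\frac{2a}{s}\nT Y .
\end{equation}

The second lemma bounds the gradient at the average.

\begin{lemma}\label{lem:descent}
If $La\le1/12$, then
\[
\nT w^2\le\frac{4\Delta}{aT}+\frac{3La\sigma^2}{n}
+2(La\kappa)^2\nT{\overline m}^2+6L^2\nT{X_\perp}^2+6\nT{Y-M}^2 .
\]
\end{lemma}

\begin{proof}
Let $z^t=\overline x^t-a\kappa\overline m^{t-1}$, so that $z^0=0$. By
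\eqref{eq:avg} and the identity
$\kappa(\overline m^t-\overline m^{t-1})=\overline g^t-\overline m^t$,
\[
z^{t+1}=z^t-a\big(w^t+e^t+\overline N^t\big),\qquad
e:=(\overline{\gf}-w)+(\overline y-\overline m).
\]
Write $\nabla f(z^t)=w^t+h^t$. Smoothness and \eqref{eq:noise} give
\begin{equation}\label{eq:he}
\nT h\le La\kappa\nT{\overline m},\qquad \nT e\le L\nT{X_\perp}+\nT{Y-M}.
\end{equation}
Now sum the inequalities
$f(z^{t+1})\le f(z^t)+\langle\nabla f(z^t),z^{t+1}-z^t\rangle
+\frac L2\|z^{t+1}-z^t\|^2$ over $t<T$ and take expectations. The point $z^t$ is
determined before iteration $t$, so
$\EE\langle\nabla f(z^t),\overline N^t\rangle=0$. We get
\[
2\ipT{w+h}{w+e}\le\frac{2\Delta}{aT}+La\nT{w+e+\overline N}^2
\le\frac{2\Delta}{aT}+La\Big(6\nT w^2+6\nT e^2+\frac{3\sigma^2}{2n}\Big),
\]
where the last step uses convexity with weights $\frac16,\frac16,\frac23$. The
left side equals $\nT w^2-\nT h^2-\nT e^2+\nT{w+h+e}^2$. Dropping the last square
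and using $6La\le\frac12$ gives
\[
\nT w^2\le\frac{4\Delta}{aT}+\frac{3La\sigma^2}{n}+2\nT h^2+3\nT e^2 .
\]
The claim now follows from \eqref{eq:he}.
\end{proof}

\section{Convergence Rate Results of Algorithm~\ref{alg:ams}}\label{app:ams}

\begin{proof}[Proof of Theorem~\ref{thm:ams}]
By induction, $\|m_i^t\|\le B$ and the entries of $\widehat U^t$ and $U^t$ lie in
$[0,(1-\beta_2^{t+1})B_\infty^2]$. For $u\ge0$ we have
$0\le1-(1+u)^{-1/2}\le\min\{1,u/2\}$. Hence $\|y_i^t\|\le B$ and
$\|y_i^t-m_i^t\|\le\epsilon_tB$. Now \eqref{eq:cons} gives
$\nT{X_\perp}\le2aB/s$, and Lemma~\ref{lem:descent} with $\sigma=B$ gives
\eqref{eq:ams}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ams}]
Theorem~\ref{thm:ams} applies because $\Gamma\ge\sqrt\delta$ and
$1-\eta^2\le2(1-\eta)$. For any $\gamma\le1/8$, \eqref{eq:gap} gives $\hr\ge3/4$
and $p\le2s$, so
\begin{equation}\label{eq:C}
C\ge\frac{48\hr^2nB^2}{\delta p^2}\ge\frac{4nB^2}{\delta s^2}.
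\end{equation}
Thus $n\nT{X_\perp}^2\le4na^2B^2/s^2\le\alpha^2C$, which is the first claim.

Assumption~\ref{as:B} remains true when $B$ is replaced by
$\min\{B,\sqrt dB_\infty\}$, and so does \eqref{eq:ams}. Multiply that inequality
by $aT/4$, and use \eqref{eq:C} and $\epsilon_t^2\le\epsilon_t$:
\[
\frac{\alpha T}{4\sqrt\delta}\nT w^2\le\Delta+\frac{3L\alpha^2TB^2}{4n\delta}
+\frac{\alpha^3L^2T}{2\sqrt\delta}\Big(\frac{3C}{n}+\frac{\kappa^2B^2}{\delta}\Big)
+\frac{3\alpha dB_\infty^4}{4\delta^{3/2}}\sum_{t=0}^{T-1}(1-\beta_2^{t+1}).
\]
Since $\Gamma\ge\sqrt\delta$, this implies the second claim term by term.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:amsrate}]
In both cases $B_\infty^2/\delta=O(1)$, so $a=\Theta(\sqrt{n/T})$. In case (i),
$\epsilon_t^2\le n/(4\omega^4T)$. In case (ii),
$1-\beta_2^{t+1}\le T(1-\beta_2)$ gives $\epsilon_t^2=O(1/\sqrt{nT})$.
Theorem~\ref{thm:ams} now gives the rate. The last claim follows from
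$n/s^2\le\delta C/(4B^2)$, which is \eqref{eq:C}.
\end{proof}

\section{Convergence Rate Results of Algorithm~\ref{alg:hb}}\label{app:hb}

\begin{proof}[Proof of Theorem~\ref{thm:hb}]
We bound the models in terms of the tracker, and then the tracker in terms of the
models. By \eqref{eq:avg},
$X-\cS X=X_\perp-\cS X_\perp-\alpha\cS\overline m$. Hence \eqref{eq:cons} and
\eqref{eq:mom} give
\begin{equation}\label{eq:XfromG}
\nT{X_\perp}\le\frac{2\alpha}{s_x}\nT G,\qquad
\nT{X-\cS X}\le\frac{5\alpha}{s_x}\nT G .
\end{equation}

Next take $Z=G-N$, $\uZ=\uG$, $D=\gf-\cS\gf$ and $V=\cS Z+D$. The first argument
of $\CG_{\gamma_g}$ in Algorithm~\ref{alg:hb} is then $V+N$. Therefore
$Z=V-\gamma_g\uZ(I-W)$ and, by Assumption~\ref{as:Q},
\[
\nT{V+N-\uZ}\le\eta\nT{V+N-\cS\uZ}.
\]
So \eqref{eq:system} holds with $\gamma=\gamma_g$ and $\nu=2\sigma$. Separating
the term $D^0=\gf^0$ gives $\nT D\le\zeta/\sqrt T+L\nT{X-\cS X}$. By
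\eqref{eq:avg}, $G=\overline{\gf}+N+Z_\perp$. Now \eqref{eq:noise},
Lemma~\ref{lem:gossip}, $\chi_g\ge1$ and \eqref{eq:XfromG} yield
\[
\nT G\le\nT w+L\nT{X_\perp}+\sigma+\frac2{s_g}\nT D+\frac{4\chi_g\sigma}{1-\eta}
\le\nT w+\Sigma+\frac{12L\alpha}{s_xs_g}\nT G .
\]
The last coefficient is at most $\frac12$. Thus $\nT G\le2(\nT w+\Sigma)$, and
\eqref{eq:XfromG} gives \eqref{eq:hbx}.

Finally, $s_g\le2\gamma_g\le\frac14$ implies $L\alpha\le s_x/96$, so
Lemma~\ref{lem:descent} applies, with $Y=M$. By \eqref{eq:avg}--\eqref{eq:noise},
$\nT{\overline m}^2\le3(\nT w^2+L^2\nT{X_\perp}^2+\sigma^2/n)$. Since
$6(L\alpha\kappa)^2\le\frac18$, we obtain
\[
\frac78\nT w^2\le\frac{4\Delta}{\alpha T}+\frac{3L\alpha\sigma^2}{n}
+\frac{6(L\alpha\kappa)^2\sigma^2}{n}+7L^2\nT{X_\perp}^2 .
\]
Inserting \eqref{eq:hbx} and using $224L^2\alpha^2/s_x^2\le224/96^2<\frac1{24}$
proves \eqref{eq:hbw}.
\end{proof}

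\begin{proof}[Proof of Corollary~\ref{cor:hb}]
By \eqref{eq:gap} and \eqref{eq:orig}, we have $\eta\le4/25$,
$\alpha/s_x\le\gamma_g/(6\sqrt b)$ and $\sqrt b\ge7L/s_g$. Hence
$L\alpha\le s_xs_g/42$ and $L\alpha\kappa\le\gamma_g\le1/25$, so
Theorem~\ref{thm:hb} applies. Moreover,
\[
\frac{\alpha^2}{s_x^2}\le\frac{\gamma_g^2}{144(9L+1)},\qquad
\Sigma^2\le\frac{100\gamma_g\sigma^2}{s_g(1-\eta)^2}+\frac{8\zeta^2}{s_g^2T}
\le\frac{12\sigma^2}{p_g}+\frac{32\zeta^2}{p_g^2T}.
\]
In particular $32\alpha^2/s_x^2\le1/(18L)$. By \eqref{eq:hbx}, the left side of
\eqref{eq:hbcor} is therefore at most
\[
\frac2{3L}\cdot\frac56\nT w^2+\frac{32\alpha^2\Sigma^2}{s_x^2}.
\]
Apply \eqref{eq:hbw} and the last condition in \eqref{eq:orig}. This gives the
first three terms of \eqref{eq:hbcor}, plus at most
$(150L+32)\alpha^2\Sigma^2/s_x^2\le\frac29\gamma_g^2\Sigma^2$. The bound on
$\Sigma^2$ completes the proof of \eqref{eq:hbcor}.

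Since $\gamma_g\le p_g/(25L)$, the last term of \eqref{eq:hbcor} is at most
$\zeta^2/(L^2T)$. Substituting $\alpha$ and $\gamma_g$ into the other terms gives
the rate.
\end{proof}

\section{More Detailed Comparisons}\label{app:compare}

Two terms in our bounds are missing from some statements of \citet{liu25}. One
instance shows that both are needed. Let $n=2$, $d=1$, $W=J$ and
$f_1(x)=\zeta x=-f_2(x)$, with exact gradients and no compression. Then
$\Delta=0$, $s=\gamma$ and $\eta=0$, so the original conditions with $\eta$ in a
denominator are void. The assumptions hold with $L=1/25$ and any $\sigma>0$, and
by symmetry $x_1^t=-x_2^t$.

\paragraph{The initialization term for DaSHCo.}
Theorem~B.3 of \citet{liu25}, the explicit form of their Theorem~4.3, bounds the
left side of \eqref{eq:hbcor} by
\[
\frac{4\Delta}{\alpha LT}+\frac{2\alpha\sigma^2}{n}
+\frac{(1-\beta_1)\gamma_g^2\sigma^2}{2Ln}+\frac{11\gamma_g^2\sigma^2}{p_g}
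+\frac{9\gamma_g^2\sigma^2}{(1-\eta^2)^2}.
\]
This dominates the first four terms of \eqref{eq:hbcor}, but it does not involve
$\zeta$, and no bound independent of $\zeta$ can hold. In our instance all the
original hypotheses are met by $\gamma_x=\gamma_g=1/25$ and a small $\alpha$ that
does not depend on $\zeta$. Yet
\[
x_2^1=\alpha(1-\beta_1)(1-\gamma_x)(1-\gamma_g)\zeta,
\]
so for $T\ge2$ the consensus error is unbounded as $\zeta\to\infty$. The original
proof drops the initial tracking and momentum errors from its Lyapunov function.
By Corollary~\ref{cor:hb}, the rate in Theorem~4.3 stands, with a constant that
depends on $\zeta$.

\paragraph{The term $C/\sqrt{nT}$ for DAMSCo.}
The complete statement of case (i), Theorem~A.2(i) of \citet{liu25}, contains this
term, as Corollary~\ref{cor:amsrate} does. Their short statement, Theorem~4.2(i),
abbreviates the bound to $O(1/\sqrt{nT}+(n+C)/T)$. The short form follows from
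Corollary~\ref{cor:amsrate} if $C=O(1)$, which is the regime of their Remark~1, or
if $s$ is regarded as a constant.

It does not hold uniformly in $\gamma$. Take $\zeta=B=B_\infty=1$ and
$\gamma=T^{-1/2}$, with the parameters of case (i) and $T$ large. Then
$a=\Theta(\gamma)$ and
\[
x_2^{t+1}\ge(1-\gamma)\Big(x_2^t+\frac{a(1-\beta_1)}{\sqrt{1+1/\delta}}\Big).
\]
Summing the geometric series gives $x_2^t=\Omega(1)$ for $t\ge\sqrt T$. Hence
$\mathcal E_T=\Omega(1)$, whereas $C=\Theta(\sqrt T)$ and $(n+C)/T\to0$.

\end{document}
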